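# The Price of Self-Stabilization in Differentially Private Distributed Optimization over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately $n$ agents on a directed graph can minimize a sum of strongly convex costs in dimension $p$ under two requirements. The algorithm must recover from every state within $T$ rounds, and it must be differentially private against an eavesdropper for $K$ rounds. Let $m=\lfloor K/T\rfloor$. Under pure $\epsilon$-privacy, we prove that the optimal mean-square error in large networks is of order $pm/(n\epsilon^2)$. Under $(\epsilon,\delta)$-privacy it is of order $(p+m)/(n\epsilon^2)$ up to logarithms, so recovery is free until the horizon is nearly $p$ recovery times long. The algorithm achieves this by auditing a stored certificate of optimality, which costs far less privacy than solving again. The lower bounds hold for all algorithms, whatever hidden states they use. For an infinite horizon, no purely private algorithm that converges from every state, however slowly, beats a constant output.

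## I. INTRODUCTION

Distributed optimizers in power grids and sensor networks run unattended for long periods, during which their memory may be corrupted. Algorithms that converge from every state are therefore of particular value. They are known as self-stabilizing [2], initialization-free [3] or self-healing [4].

The messages of such algorithms can also disclose the agents' costs. The differentially private methods in [5]–[7] protect an infinite run by following a prescribed schedule of decaying stepsizes or noise. Chen et al. [1] took a different route for directed graphs. Their SD-Push-Pull algorithm keeps part of each state hidden, uses a constant stepsize and stationary noise, and converges to a neighborhood of the optimum from any initial state. Its privacy guarantee, however, lasts only $K$ rounds, and at a fixed stepsize its error bound grows like $p^2K^2/\epsilon^2$. How much of this cost is forced by the ability to recover?

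Earlier results do not settle this question. Without recovery, the agents can solve once and stop, and the optimal error is of order $p/(n\epsilon^2)$ [9], [10]. The impossibility theorem in [8] concerns vanishing noise. Private methods for evolving data [11], [12] pay only polylogarithmically for the horizon, but they trust their memory. Restarting every $T$ rounds and composing the privacy losses [13] gives $pm^2/(n\epsilon^2)$ for pure privacy and $pm\log(1/\delta)/(n\epsilon^2)$ for approximate privacy. Assigning a different group of agents to each restart fails, because a stored grouping is part of the state and may be unrepresentative.

The contributions of this paper are the following, with errors stated in normalized units.

1. We give a time-invariant algorithm for every strongly connected digraph that recovers from every state (**Theorem 1**) and is private from every state (**Theorem 2**). Its error is $O(pm/(n\epsilon^2))$ when $\delta=0$, and $O([p+(m+\log\frac1\delta)\log n]/(n\epsilon^2))$ when $\delta>0$.

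2. We prove the lower bound $(p+m)/(n\epsilon^2)$ for all algorithms, including those that only converge linearly (**Theorem 3**). For pure privacy and large networks we prove the matching bound $pm/(n\epsilon^2)$ (**Theorem 4**). Recovery thus separates pure from approximate privacy, although the two are equivalent in the noninteractive local model [14].

3. We show that a finite horizon is unavoidable. An algorithm that is asymptotically accurate from every state eventually reveals most of the costs in a two-valued family with certainty (**Theorem 5**).

We use the randomizer of [9], the weighted averaging of [15], and the ideas of accuracy certificates [16], checking and correction [17], and private testing with public randomness [18]. The term $p$ in Theorem 3 is the known one-shot bound [9], [10], which we reprove in our setting.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\Pi_X$ is the projection onto $X$. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$, and $A\asymp B$ if also $B\lesssim A$. The unnumbered constant $c$ may change from line to line.

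## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Network Model

There are $n\ge2$ agents on a strongly connected digraph $\mathcal G$ of diameter $D$. Strong connectivity is equivalent to having an outgoing and an incoming spanning tree with a common root, as assumed in [1].

Agent $i$ has a cost $f_i$ and a state $s_{i,k}$ in a standard Borel space. In round $k$, it computes its outgoing messages from $f_i$, $s_{i,k-1}$ and fresh independent randomness. It then computes $s_{i,k}$ from these and its incoming messages. Its estimate $x_{i,k}$ is a function of $s_{i,k}$.

The rules may depend on $\mathcal G$ and on all problem parameters, but not on $k$. Hidden substates, stored noise and clocks are all allowed as parts of the state. We write $\mathbf s_k=(s_{i,k})_i$, and $\mathbb E_{\mathbf s}$ for expectation given $\mathbf s_0=\mathbf s$.

### B. Differential Privacy

The eavesdropper knows the initial state. Its observation $\mathcal O_k$ consists of all messages and estimates up to round $k$. As in [1], two cost sets are adjacent if they differ in the cost of one agent.

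**Definition 1.** An algorithm is *$(\epsilon,\delta)$-private for $K$ rounds from $\mathbf s$* if, started at $\mathbf s$, it satisfies
$$P_f(\mathcal O_K\in E)\le e^\epsilon P_{f'}(\mathcal O_K\in E)+\delta$$
for all adjacent $f,f'$ and all events $E$. The case $\delta=0$ is called *pure*.

Except in Theorem 5, we assume $0<\epsilon\le1$, $0\le\delta<1$ and $m:=\lfloor K/T\rfloor\ge1$.

### C. Problem Formulation

The agents seek the minimizer $x^\star$ of $F=\frac1n\sum_if_i$ over a compact convex set $X\subset\mathbb R^p$. Their estimates lie in $X$.

**Assumption 1.** On $X$, each $f_i$ is differentiable and $\mu$-strongly convex, and $\|\nabla f_i\|\le C$.

Our algorithm needs no smoothness, and our lower bounds use only quadratics with Hessian $\mu I$. The results are therefore unchanged if gradients must be $L$-Lipschitz, for any $L\ge\mu$.

**Definition 2.** An algorithm is *$(T,\sigma)$-self-stabilizing* if
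$$\mathbb E_{\mathbf s}\|x_{i,k}-x^\star\|^2\le\sigma^2$$
for every cost set, every state $\mathbf s$, every agent $i$ and every $k\ge T$.

The problem is to find the smallest $\sigma^2$ compatible with Definitions 1 and 2.

## III. PRIVATE SELF-STABILIZING ALGORITHM VIA AUDITING

In Sections III–V we assume $T\ge6nD$ and rescale so that $C=\mu=1$. Then $X$ has diameter at most 2, and
$$\langle\nabla F(x),x-x^\star\rangle\ge\|x-x^\star\|^2\qquad(x\in X).\tag{1}$$

*Parameters.* Put $M=10m$.

- If $\delta=0$, let $\lambda=B=0$ and $\Lambda=pm$.
- If $\delta>0$, let $\lambda=\log(8/\delta)$, $B=2M+\lceil2\lambda\rceil$ and $\Lambda=p+(m+\lambda)\log n$.

Let $\gamma^2=c_0\Lambda/(n\epsilon^2)$. If $\gamma>1/100$, all agents output a fixed point of $X$, and Theorems 1 and 2 are immediate. Otherwise set
$$N=\Big\lceil\frac{p+\lambda}{\gamma^2\epsilon^2}\Big\rceil,\qquad \tau=10\sqrt{\log(1/\gamma)},\qquad N'=\Big\lceil\frac{\tau^2}{\gamma^2\epsilon^2}\Big\rceil .$$
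Since $\tau^2\le50\log n$, a sufficiently large absolute constant $c_0$ ensures
$$8MN\le n\quad(\delta=0),\qquad 24(N+BN')\le n\quad(\delta>0).\tag{2}$$

*Randomizer.* Let $v$ lie in the unit ball of $\mathbb R^q$, and let $0<\alpha\le1/2$. Draw $U$ on the unit sphere with density $1+\alpha\|v\|\operatorname{sign}\langle U,v\rangle$ relative to the uniform law. Set $\mathsf{Rand}_\alpha(v)=U/(\alpha\kappa_q)$, where $\kappa_q\ge(3q)^{-1/2}$ is the mean of $|U_1|$ under the uniform law.

The output has mean $v$ and squared norm at most $3q/\alpha^2$. Its densities for any two inputs differ by a factor of at most $e^{3\alpha}$. Since the density of $U$ is at most 2, concentration on the sphere gives
$$\mathbb E\exp\langle y,\mathsf{Rand}_\alpha(v)-v\rangle\le\exp(c\|y\|^2/\alpha^2)\qquad(y\in\mathbb R^q).\tag{3}$$

*Records.* A *record* is a sequence $Z=(Z_1,\dots,Z_N)$ in $\mathbb R^p$ with $\sum_t\|Z_t\|^2\le15000\,pN/\epsilon^2$. From a fixed point $y_1\in X$, it determines
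$$y_{t+1}=\Pi_X\Big(y_t-\frac{2Z_t}{t+1}\Big),\qquad \omega_t=\frac{2t}{N(N+1)},\qquad \bar y=\sum_{t=1}^N\omega_ty_t.\tag{4}$$
Let $\rho^2=\gamma^2+\sum_t\omega_t\|y_t-\bar y\|^2$. For a sequence $g=(g_t)$ in $\mathbb R^p$, define
$$\Psi(g)=\Big(\sum_t\omega_tg_t,\ \frac1\rho\sum_t\omega_t\langle g_t,y_t-\bar y\rangle\Big)\in\mathbb R^{p+1}.$$
Given the record, agent $i$ can compute $\Psi_i:=\Psi((\nabla f_i(y_t))_t)$, which satisfies $\|\Psi_i\|\le\sqrt2$.

Agent 1 is the *root*. It stores a cyclic clock, a record, a *credit* $\ell\in\{0,\dots,B\}$, its estimate, and the working variables of the current cycle. It also stores a *ledger* $W\in\{1,2,4,\dots\}^n$ with $\sum_iW_i\le2n$. Any illegal value is read as a fixed legal one.

A *query* describes vectors $v_i$ in the unit ball, where $v_i$ is computable from $f_i$. The constant $c_2$ below is fixed in Lemma 4.

---

**Algorithm 1** Audit-and-Solve

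**Call**$(v)$**.** Draw an agent $i$ uniformly at random.

1. If $W_i>\gamma^{-3/2}$, return 0. The *price* of the call is 1.
2. Otherwise the price is $W_i$. Return agent $i$'s reply $\mathsf{Rand}_\alpha(v_i)$, where $\alpha=\epsilon/(25\sqrt{W_i})$, and double $W_i$. If now $\sum_jW_j>2n$, reset all entries to 1.

Calls are made in *batches*. A batch of length $H$ is *cut off* when a call would raise its total price above $8H$. That call and the remaining ones do nothing and return 0.

**Solve.** Run a batch of length $N$ with $Z_t=\mathbf{Call}((\nabla f_i(y_t))_i)$ and $y_t$ given by (4). Store $Z$ and set $\ell=B$.

**Test.** Draw $G\in\mathbb R^{3\times(p+1)}$ with independent standard normal entries. Run a batch of length $N'$ in which $v_i$ is the projection of $G\Psi_i/\tau$ onto the unit ball. Let $S$ be $\tau$ times the average return. The test *passes* if there is no cutoff and $\|S-G\Psi(Z)\|\le c_2\gamma$.

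**Cycle** (repeated every $T'=\lfloor T/3\rfloor$ rounds)**.**

1. While $\ell>0$ and this cycle has seen no more passes than failures, run **Test** and decrease $\ell$ by 1.
2. If passes now outnumber failures, keep the record. Otherwise run **Solve**.
3. At the end of the cycle, set the estimate to $\bar y$.

---

*Communication.* Queries and the root's estimate travel down a shortest-path outgoing tree. Replies travel up a shortest-path incoming tree. Relay registers are overwritten in every round, and the root answers its own queries directly. Any other agent accepts only parameters $\alpha\le\epsilon/25$, and ignores queries for $D$ rounds after each reply.

Each call takes a slot of $2D$ rounds, and each cycle begins with an idle slot. By (2), a cycle needs at most $n$ slots, so it fits into $T'\ge2nD$ rounds. The idle slot clears all earlier packets and timers. Hence every cycle that begins at or after time 0 runs as written. We call these cycles *regular*.

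**Remark 1.** The ledger spends a geometrically decreasing share of an agent's privacy on each successive reply. Its privacy loss is therefore bounded on every sample path between resets. The constraint $\sum_iW_i\le2n$ keeps the average noise variance bounded from every state. The audit then detects a bad record with three-dimensional queries, whatever the value of $p$.

## IV. CONVERGENCE ANALYSIS

### A. Preliminary Analysis

Fix any record, and put $e_t=\nabla F(y_t)-Z_t$ and $r_t=\|y_t-x^\star\|$. The *defect* of the record is
$$\Delta:=\|\Psi(e)\|=\Big\|\frac1n\sum_i\Psi_i-\Psi(Z)\Big\|.$$
Nonexpansiveness of $\Pi_X$ and (1) give
$$t(t+1)r_{t+1}^2\le(t-1)t\,r_t^2-2tr_t^2+4t\langle e_t,y_t-x^\star\rangle+4\|Z_t\|^2 .$$
Summing and using $pN/\epsilon^2\le\gamma^2N^2$, we obtain for $t\le N$
$$t(t+1)r_{t+1}^2+2\sum_{j\le t}jr_j^2\le4\sum_{j\le t}j\langle e_j,y_j-x^\star\rangle+c\gamma^2N^2.\tag{5}$$

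### B. Supporting Lemmas

The following statements hold from every value of the ledger. To analyze a batch, we run it without the cutoff rule. The two runs agree unless a cutoff occurs.

**Lemma 1.** Consider a batch of $H$ adaptively chosen queries in $\mathbb R^q$. Its $t$th return equals the average of the $t$th query plus $\beta_t+\xi_t$. Here $\|\beta_t\|\le2\gamma^{3/2}$, and the $\xi_t$ are martingale differences with conditional second moment $\lesssim q/\epsilon^2$. Moreover:

1. A cutoff has probability at most $\exp(-4H\gamma^{3/2})$.
2. If $d_t$ is predictable and $\|d_t\|\le A$, then for $u>0$,
$$P\Big(\text{no cutoff and }\max_t\Big|\sum_{j\le t}\langle d_j,\xi_j\rangle\Big|>\frac{cA\sqrt{Hu}}{\epsilon}\Big)\le2e^{-u}.$$

*Proof.* Condition on the past. At most $2n\gamma^{3/2}$ agents have $W_i>\gamma^{-3/2}$, which bounds the bias $\beta_t$. The price $w_t$ satisfies $1\le w_t\le\gamma^{-3/2}$ and $\mathbb Ew_t\le2$. The return has squared norm at most $1875\,qw_t/\epsilon^2$. This gives the second moment, and also shows that Solve produces a legal record.

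Next, $\mathbb E\exp(\gamma^{3/2}w_t)\le1+4\gamma^{3/2}$, so Markov's inequality proves 1).

Apply (3) given the sampled agent, and then Hoeffding's lemma to the choice of agent. Since $w_t\ge1$, this yields
$$\mathbb E\exp\big(\langle y,\xi_t\rangle-c\|y\|^2w_t/\epsilon^2\big)\le1 .$$
Take $y=\pm(\epsilon/A)\sqrt{u/H}\,d_t$. The maximal inequality for nonnegative supermartingales gives 2), because $\sum_tw_t\le8H$ when there is no cutoff. ∎

**Lemma 2.** Every record satisfies $\|\bar y-x^\star\|\lesssim\gamma+\Delta$.

*Proof.* Let $r^2=\sum_t\omega_tr_t^2=\|\bar y-x^\star\|^2+\rho^2-\gamma^2$. Then
$$\sum_t\omega_t\langle e_t,y_t-x^\star\rangle=\langle\Psi(e),(\bar y-x^\star,\rho)\rangle\le\Delta(r+\gamma).$$
Dividing (5) at $t=N$ by $N(N+1)$ gives $r^2\le2\Delta(r+\gamma)+c\gamma^2$. Hence $\|\bar y-x^\star\|\le r\lesssim\gamma+\Delta$. ∎

**Lemma 3.** A record produced by Solve in a regular cycle satisfies $\mathbb E\|\bar y-x^\star\|^2\lesssim\gamma^2$ and $P(\Delta>c_1\gamma)\le4e^{-\lambda}$, for an absolute constant $c_1$.

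*Proof.* See Appendix A. ∎

**Lemma 4.** There is an absolute constant $c_2$ such that a test in a regular cycle passes with probability $\lesssim\gamma^2(1+\Delta^{-2})$, and fails with probability at most $1/256$ if $\Delta\le c_1\gamma$.

*Proof.* Write $S-G\Psi(Z)=\Gamma+\beta+\eta$. Here $\Gamma=G\Psi(e)\sim\mathcal N(0,\Delta^2I_3)$, the term $\beta$ is the error from projecting the vectors $G\Psi_i/\tau$, and $\eta$ is the error of the batch.

The term $\beta$ depends only on $G$. Gaussian tails give $\mathbb E\|\beta\|\le\max_i\mathbb E(\|G\Psi_i\|-\tau)_+\le\gamma^3$, so $P(\|\beta\|>\gamma)\le\gamma^2$. Lemma 1 gives
$$\mathbb E[\|\eta\|^2\mid G]\lesssim\tau^2\Big(\gamma^3+\frac1{N'\epsilon^2}\Big)\lesssim\gamma^2 .$$

A cutoff has probability at most $e^{-40}$, and $\gamma^2\le10^{-4}$. If $\Delta\le c_1\gamma$, Markov's inequality for $\Gamma+\eta$ therefore proves the second claim for a large enough $c_2$.

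If the test passes and $\|\beta\|\le\gamma$, then $\|\Gamma\|\le(c_2+1)\gamma+\|\eta\|$. Given $G$, this has probability $\lesssim\gamma^2/\|\Gamma\|^2$. In three dimensions $\mathbb E\|\Gamma\|^{-2}=\Delta^{-2}$, which proves the first claim. ∎

### C. Main Results

**Theorem 1.** Under Assumption 1, if $T\ge6nD$, Algorithm 1 is $(T,\sigma)$-self-stabilizing with
$$\sigma^2\lesssim\frac{C^2}{\mu^2}\min\Big\{1,\frac{\Lambda}{n\epsilon^2}\Big\}.$$

*Proof.* A regular cycle ends by round $2T'\le T-D$. Thus, for $k\ge T$, the estimate $x_{i,k}$ is the output of a regular cycle. Which cycle this is depends only on $i$, $k$ and the initial clock.

Condition on the state at the start of that cycle, and let $\Delta$ be the defect of the stored record. By Lemma 4, each test passes with conditional probability at most $\pi:=c\gamma^2(1+\Delta^{-2})$. If $\pi<1/2$, then $((1-\pi)/\pi)^{\text{passes}-\text{failures}}$ is a supermartingale. Hence the record is kept with probability at most $\min\{1,2\pi\}$.

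By Lemmas 2 and 3, the mean-square error of the output is at most
$$\min\{4,c(\gamma+\Delta)^2\}\cdot\min\{1,2\pi\}+c\gamma^2 .$$
This is $\lesssim\gamma^2$ both when $\Delta\le\gamma$ and when $\Delta>\gamma$. Undoing the rescaling completes the proof. ∎

## V. DIFFERENTIAL PRIVACY ANALYSIS

**Theorem 2.** Algorithm 1 is $(\epsilon,\delta)$-private for $K$ rounds from every initial state.

*Proof.* Enlarge the observation to include the root's random choices and all replies. Given the initial state, these determine $\mathcal O_K$ without reference to the costs. If two cost sets differ at agent $i$, their likelihood ratio is the product of the density ratios of agent $i$'s replies.

We first show that this ratio is at most $e^\epsilon$ on every path whose total price is at most $n$. After a reset, the ledger must grow by more than $n$ before it is reset again. Such a path therefore contains at most one reset. In each of the two resulting periods, agent $i$ loses at most
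$$\frac{3\epsilon}{25}\sum_{j\ge0}2^{-j/2}\le\frac{11\epsilon}{25}.$$
Queries present in the initial relay registers can be answered only in the first $D$ rounds. The timer permits at most one such reply, which costs at most $3\epsilon/25$. The total loss is at most $\epsilon$.

At most $K/T'+2\le M$ cycles meet the horizon. Each has price at most $8(N+BN')$, including the cycle in progress at time 0. If $\delta=0$, (2) bounds the total price by $n$ on every path, and the proof is complete.

Let $\delta>0$. Every record undergoes at most $B$ tests. Unless Solve is started twice in regular cycles, the total price is therefore at most $24(N+BN')\le n$.

By Lemma 3, the first regular Solve gives $\Delta\le c_1\gamma$ except with probability $\delta/2$. A second Solve requires this record to use all $B$ tests within $M$ cycles. In each cycle, passes exceed failures by at most one, so at least $(B-M)/2\ge B/4$ tests must fail. By Lemma 4 and a union bound over their positions, this has probability at most
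$$2^B\,256^{-B/4}=2^{-B}\le\delta/2 .$$
Thus, under every cost set, the likelihood ratio exceeds $e^\epsilon$ with probability at most $\delta$. ∎

## VI. LOWER BOUNDS

In this section the algorithm is arbitrary, and privacy is required from just one initial state $\mathbf s^\circ$. The set $X$ is the ball of radius $R=C/(2\mu)$ about the origin, so the constant output 0 has error at most $R$.

### A. Preliminary Analysis

Fix $d\le p$ and regard $\{\pm1\}^d$ as a subset of $\mathbb R^p$. Give agent $i$ an input $a_i\in\{\pm1\}^d$ and the cost
$$f_i(x)=\frac\mu2\Big\|x-\frac{R\,a_i}{\sqrt d}\Big\|^2.\tag{6}$$
Assumption 1 holds, and $x^\star=R\bar a/\sqrt d$, where $\bar a=\frac1n\sum_ia_i$. Let $Y_k$ be the first $d$ coordinates of $\sqrt d\,x_{1,k}/R$, and put $\sigma_0=\sigma/R$. A mean-square error of $\sigma^2$ for $x_{1,k}$ gives $\mathbb E\|Y_k-\bar a\|^2\le d\sigma_0^2$.

Let $\pi_\theta$ be the product law on $\{\pm1\}^d$ with mean $\theta\in(-1,1)^d$. Its density relative to $\pi_0$ is $h_\theta(a)=\prod_l(1+\theta_la_l)$. Let $P_\theta$ be the law of the run from $\mathbf s^\circ$ with independent inputs drawn from $\pi_\theta$. These laws have the same null sets. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\pi_0)$.

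### B. Supporting Lemmas

The first lemma is the standard product property of communication protocols; see, e.g., [19].

**Lemma 5.** Under $P_0$, the inputs are conditionally independent given $\mathcal O_k$, for every $k\le\infty$. If $\varphi_{i,k}$ is the posterior density of $a_i$ relative to $\pi_0$, then the law of $\mathcal O_k$ given all inputs has density $\prod_i\varphi_{i,k}(a_i)$ relative to $P_0$.

*Proof.* The pairs consisting of an agent's input and its randomness are initially independent. Each message or estimate is a function of one pair and earlier messages. Conditioning on it changes only that pair's factor. Induction, martingale convergence and Bayes' rule give the claims. ∎

Under $P_\theta$, the posterior is therefore also a product. Its $i$th factor has density $\psi_{i,k}=\varphi_{i,k}/(\varphi_{i,k},h_\theta)$ relative to $\pi_\theta$. Define
$$u_{i,k}=\mathbb E_\theta[a_i\mid\mathcal O_k]-\theta=\mathbb E_{a\sim\pi_\theta}[\psi_{i,k}(a)(a-\theta)].\tag{7}$$
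Both $\psi_{i,k}$ and $u_{i,k}$ depend on $\theta$ and are $P_\theta$-martingales.

The next lemma is a conditional form of Assouad's argument. It shows that an accurate algorithm must release new information after any past that has preserved privacy.

**Lemma 6.** Let $0<b\le1/10$, $nb^2\ge400$ and $k<k'$. Fix a value of $\mathcal O_k$ at which $\varphi_{i,k}(a)\le e\,\varphi_{i,k}(a')$ for all $i,a,a'$. Suppose that
$$\mathbb E_\theta[\|Y_{k'}-\bar a\|^2\mid\mathcal O_k]\le db^2/400\qquad\text{for all }\theta\in\{\pm b\}^d.$$
Then, averaging uniformly over these $\theta$,
$$\operatorname{avg}_\theta\sum_i\mathbb E_\theta[\|u_{i,k'}-u_{i,k}\|^2\mid\mathcal O_k]\gtrsim d/b^2 .$$

*Proof.* See Appendix B. ∎

### C. Main Results

The first bound needs less than Definition 2. It suffices that each cost set admit a measurable function $V\ge0$ such that, for every state $\mathbf s$,
$$\mathbb E_{\mathbf s}\|x_{1,T}-x^\star\|^2\le V(\mathbf s),\qquad\mathbb E_{\mathbf s}V(\mathbf s_T)\le\frac{V(\mathbf s)+\sigma^2}2,\qquad V(\mathbf s^\circ)\le2^{m/2}\sigma^2.\tag{8}$$
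The first two conditions are a Lyapunov form of linear convergence to a neighborhood, the type of guarantee studied in [1]. The third says that the initial transient ends within half of the horizon. A self-stabilizing algorithm satisfies (8) with $V\equiv\sigma^2$.

**Theorem 3.** Suppose an algorithm satisfies (8) and is $(\epsilon,\delta)$-private for $K$ rounds from $\mathbf s^\circ$, where $\delta\le\epsilon^2/(100p)$. Then
$$\sigma^2\gtrsim\frac{C^2}{\mu^2}\min\Big\{1,\frac{p+m}{n\epsilon^2}\Big\}.$$

*Proof.* Put $b=300\sigma_0$. We may assume $b\le1/10$. By (8), the mean-square error at time $mT$ is at most $3\sigma^2$.

*Step 1: a preliminary bound.* Take $d=1$ and $\theta=0$, and write $u_i=u_{i,K}$. Since $\varphi_{i,K}(\pm1)=1\pm u_i$, privacy gives $\mathbb E_0(|u_i|-\tanh(\epsilon/2))_+\le\delta$. Hence
$$\mathbb E_0u_i^2\le\epsilon^2/4+2\delta\le0.27\epsilon^2.\tag{9}$$
By Lemma 5, $3\sigma_0^2\ge\mathbb E_0\operatorname{Var}(\bar a\mid\mathcal O_K)\ge0.73/n$. Thus $nb^2\ge2\cdot10^4$.

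*Step 2: the term $p$.* Take $d=p$, and let $\psi=\psi_{i,mT}$. For fixed $a$, $\psi(a)$ is the density, relative to $P_\theta$, of the observation given $a_i=a$. Let $\tilde\psi$ be $\psi$ truncated to $[e^{-\epsilon},e^\epsilon]$, and put $\zeta=\mathbb E_{\pi_\theta}|\psi-\tilde\psi|$.

Averaging the privacy inequalities gives $\mathbb E_\theta\zeta\le2\delta$. Also $\zeta\le\mathbb E_{\pi_\theta}|\psi-1|\le2$. By (7) and Bessel's inequality for $\tilde\psi-1$, we have $\|u_{i,mT}\|\le2\epsilon+2\sqrt p\,\zeta$. Therefore
$$\mathbb E_\theta\|u_{i,mT}\|^2\lesssim\epsilon^2+p\delta\lesssim\epsilon^2.$$
Lemma 6 with $k=0$ and $k'=mT$ gives $n\epsilon^2\gtrsim p/b^2$. This proves the theorem when $m<100$.

*Step 3: repeated recovery gives high confidence.* Let $m\ge100$ and $d=1$, and fix the inputs. Put $V_j=V(\mathbf s_{jT})/\sigma^2$, and let $I_j$ indicate the event $|Y_{(j+1)T}-\bar a|>b/20$. Given the entire run up to time $jT$, we have $\mathbb EI_j\le V_j/225$, and so
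$$\mathbb E\big[(V_{j+1}+100)(3/2)^{I_j}\big]\le\tfrac34(V_j+1)+100+\tfrac{50}{225}V_j\le1.01(V_j+100).$$
Iterate over the $J=\lfloor m/2\rfloor$ indices $j=\lceil m/2\rceil,\dots,m-1$, using $\mathbb EV_{\lceil m/2\rceil}\le2$. The median $\hat Y$ of the corresponding outputs satisfies
$$P(|\hat Y-\bar a|>b/20)\le1.02\,\big(1.01\sqrt{2/3}\big)^J\le e^{-m/12}.\tag{10}$$

*Step 4: the term $m$.* Let $E=\{|\hat Y|\le b/10\}$. By (10) and Chebyshev's inequality, $P_0(E)\ge0.9$. By (10) and Hoeffding's inequality, $P_b(E)\le e^{-m/12}+e^{-0.36nb^2}$. For the laws of $\mathcal O_K$, data processing gives
$$\mathrm{KL}(P_0\|P_b)\ge0.9\min\{m/12,\ 0.36nb^2\}-1.4 .$$
On the other hand, Lemma 5, $\mathbb E_0u_i=0$ and (9) give
$$\mathrm{KL}(P_0\|P_b)=-\sum_i\mathbb E_0\log(1+bu_i)\le\frac{b^2\sum_i\mathbb E_0u_i^2}{2(1-b)^2}\le0.17nb^2\epsilon^2 .$$
Since $nb^2\ge2\cdot10^4$ and $\epsilon\le1$, the minimum above must equal $m/12$. Hence $nb^2\epsilon^2\gtrsim m$. ∎

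Under pure privacy, even extremely unlikely observations must protect the agents. These include observations in which the costs appear to change after every $T$ rounds.

**Theorem 4.** If a $(T,\sigma)$-self-stabilizing algorithm is $(\epsilon,0)$-private for $K$ rounds from $\mathbf s^\circ$, then for every $d\le p$,
$$\sigma^2\gtrsim\frac{C^2}{\mu^2}\min\Big\{\frac1d,\frac{dm}{n\epsilon^2}\Big\}.$$

*Proof.* Again let $b=300\sigma_0$. We may assume $db^2\le10^{-3}$. Step 1 above gives $nb^2\ge400$.

Pure privacy gives $\varphi_{i,k}(a)\le e^\epsilon\varphi_{i,k}(a')$ almost surely for $k\le K$. Hence $e^{-\epsilon}\le\varphi_{i,k}\le e^\epsilon$, and
$$\Phi_k:=\sum_i\|\varphi_{i,k}-1\|_0^2\le4n\epsilon^2\quad\text{almost surely}.\tag{11}$$
The potential $\Phi_k$ does not depend on $\theta$. We show that it increases in expectation under every $P_\theta$ with $\theta\in\{\pm b\}^d$.

Fix such a $\theta$, an agent $i$, and times $k=(j-1)T$ and $k'=jT$ with $1\le j\le m$. Drop the indices, use primes for time $k'$, and let $\mathbb E$ denote $\mathbb E_\theta[\,\cdot\mid\mathcal O_k]$. Write $h=h_\theta$, so that $\|h-1\|_0^2=(1+b^2)^d-1\le0.032^2$.

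Put $z=(\varphi,h)/(\varphi',h)$. The martingale identity $\mathbb E\psi'=\psi$ reads $\mathbb E[z\varphi']=\varphi$. Integrating it against $\pi_0$ gives $\mathbb Ez=1$. Consequently,
$$\mathbb E[\varphi'-\varphi]=\mathbb E[(1-z)(\varphi'-\varphi)],\qquad1-z=\frac{(\varphi'-\varphi,\,h-1)}{(\varphi',h)}.$$
Since $(\varphi',h)\ge1/e$ and $\|\varphi-1\|_0\le2$, it follows that
$$2\,|(\varphi-1,\mathbb E[\varphi'-\varphi])|\le4e(0.032)\,\mathbb E\|\varphi'-\varphi\|_0^2\le\tfrac12\mathbb E\|\varphi'-\varphi\|_0^2 .$$
Expanding the square yields
$$\mathbb E\|\varphi'-1\|_0^2-\|\varphi-1\|_0^2\ge\tfrac12\mathbb E\|\varphi'-\varphi\|_0^2.\tag{12}$$

The measure $h^2\pi_0/(1+b^2)^d$ is a product law with mean $2\theta/(1+b^2)$. Thus, for every unit vector $w$,
$$\|h\,\langle w,a-\theta\rangle\|_0^2\le(1+b^2)^d(1+db^2)\le2 .$$
By (7) and the bounds on $\varphi$ and $\varphi'$, this gives $\|u'-u\|\le\sqrt2\,\|\psi'-\psi\|_0\lesssim\|\varphi'-\varphi\|_0$.

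Definition 2 applies to whichever state the algorithm occupies at time $k$. Therefore $\mathbb E\|Y_{k'}-\bar a\|^2\le d\sigma_0^2$. Lemma 6 and (12) now give, almost surely,
$$\operatorname{avg}_\theta\mathbb E_\theta[\Phi_{jT}-\Phi_{(j-1)T}\mid\mathcal O_{(j-1)T}]\gtrsim d/b^2.\tag{13}$$

Define a law $Q$ for $\mathcal O_{mT}$ as follows. For each $j$, draw a fresh uniform $\theta\in\{\pm b\}^d$, and extend the observation by $T$ rounds according to $P_\theta(\,\cdot\mid\mathcal O_{(j-1)T})$. This law is absolutely continuous with respect to $P_0$, so (11) holds under $Q$. By (13), $\mathbb E_Q\Phi_{mT}\gtrsim md/b^2$. Hence $b^2\gtrsim dm/(n\epsilon^2)$. ∎

Combining Theorems 1–4 gives the trade-off.

**Corollary 1.** Let $T\ge6nD$. Let $\sigma_\star^2$ be the infimum of $\sigma^2$ over all $(T,\sigma)$-self-stabilizing algorithms that are $(\epsilon,\delta)$-private for $K$ rounds from every state.

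1. If $\delta=0$ and $n\epsilon^2\ge p^2m$, then
$$\sigma_\star^2\asymp\frac{C^2}{\mu^2}\cdot\frac{pm}{n\epsilon^2}.$$
2. If $0<\delta\le\epsilon^2/(100p)$, then
$$\min\Big\{1,\frac{p+m}{n\epsilon^2}\Big\}\lesssim\frac{\mu^2\sigma_\star^2}{C^2}\lesssim\min\Big\{1,\frac{p+(m+\log\frac1\delta)\log n}{n\epsilon^2}\Big\}.$$

**Remark 2.** When $(m+\log\frac1\delta)\log n\le p$, the second bound matches the error of an algorithm that never has to recover. In the other direction, once $K\ge n\epsilon^2T$, no self-stabilizing algorithm improves on a constant output by more than a constant factor.

The last result assumes no rate of convergence.

**Theorem 5.** Suppose that $\limsup_k\mathbb E_{\mathbf s}\|x_{1,k}-x^\star\|^2\le\sigma^2$ for every cost set and every state $\mathbf s$. Then, for the costs (6) with $d=1$, the observation $\mathcal O_\infty$ almost surely determines the costs of at least $(1-\sigma/R)n$ agents. In particular, if the algorithm is $(\epsilon,\delta)$-private from $\mathbf s^\circ$ for all $K$, with any finite $\epsilon$, then
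$$\sigma\ge(1-\delta)R .$$

*Proof.* Suppose that two input vectors $\mathbf a,\mathbf a'$ give laws of $\mathcal O_\infty$ that are not mutually singular. Their common part $\nu\ne0$ has a density $\chi\le1$ relative to the first law. Under that law, let $\chi_t=\mathbb E[\chi\mid\mathcal O_t]$. The Markov property at time $t$ and the reverse Fatou lemma give
$$\limsup_k\mathbb E[\chi_t|Y_k-\bar a|^2]\le\sigma_0^2\,\mathbb E\chi .$$
Since $\chi_t\to\chi$ in $L^1$ and $|Y_k|\le1$, the same bound holds with $\chi$ in place of $\chi_t$. It also holds for $\mathbf a'$, with the same measure $\nu$. The triangle inequality in $L^2(\nu)$ yields $|\bar a-\bar a'|\le2\sigma_0$.

There are finitely many input vectors. Hence, $P_0$-almost surely, any two with positive posterior probability given $\mathcal O_\infty$ have means within $2\sigma_0$. By Lemma 5, the posterior is a product. If $n'$ of its factors are not point masses, its support contains two vectors whose means differ by $2n'/n$. Thus $n'\le\sigma_0n$, which is the first claim.

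Privacy for all $K$ extends to $\mathcal O_\infty$ by approximation of events. The event that the posterior of $a_i$ is the point mass at $+1$ has probability zero given $a_i=-1$. It therefore has probability at most $\delta$ given $a_i=+1$. The same holds with the signs exchanged. Each agent is thus identified with probability at most $\delta$, and so $1-\sigma_0\le\delta$. ∎

## VII. CONCLUSION AND FUTURE WORK

We have quantified the accuracy that a private distributed optimizer gives up in order to recover from every state. Under pure privacy, the number of recovery times in the horizon multiplies the dimension. Under approximate privacy, it is only added to the dimension. Hidden states cannot remove either cost, and they cannot extend the guarantee to an infinite horizon.

Three questions remain. The approximate bounds differ by logarithmic factors. The pure bounds are shown to match only when $n\epsilon^2\ge p^2m$. Finally, Algorithm 1 uses a known graph, long messages and $T\ge6nD$, and it would be useful to reach the same rates with gossip updates and faster recovery.

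## APPENDIX

### A. Proof of Lemma 3

By Lemma 1, a cutoff has probability at most $\exp(-4(p+\lambda)\gamma^{-1/2})$. This is at most $e^{-\lambda}$, and it is also $\lesssim\gamma^2$. We work on the event that no cutoff occurs, where $e_t=-\beta_t-\xi_t$.

Fix $\nu\ge1$ and put $u=\nu^2(p+\lambda)$, so that $\sqrt{Nu}/\epsilon\le\nu\gamma N$. Let $A=c_3\nu\gamma N$, with $c_3\ge1$ to be chosen, and define the predictable vectors
$$d_t=t(y_t-x^\star)\,\mathbf 1\{tr_t\le A\}.$$
By Lemma 1, except with probability $2e^{-u}$,
$$\max_{t\le N}\Big|\sum_{j\le t}\langle d_j,e_j\rangle\Big|\le cA\nu\gamma N.\tag{14}$$

On this event, $tr_t\le A$ for all $t\le N$. Indeed, $r_1\le2\le A$. If the claim holds up to $t$, then (5) and (14) give
$$(t+1)^2r_{t+1}^2\le cA\nu\gamma N+c\gamma^2N^2\le A^2$$
for a large enough absolute constant $c_3$. It follows that
$$\|\bar y-x^\star\|\le\frac{2A}{N+1}\lesssim\nu\gamma,\qquad\Big|\sum_t\omega_t\langle e_t,y_t-x^\star\rangle\Big|\lesssim\nu^2\gamma^2.\tag{15}$$
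Integrating the tail bound over $\nu$ gives $\mathbb E\|\bar y-x^\star\|^2\lesssim\gamma^2$. Here the cutoff event contributes $\lesssim\gamma^2$, because $X$ has diameter at most 2.

Now take $\nu=1$. Apply Lemma 1 with $d_t=tw$ and with $u+2p+1$ in place of $u$, for each $w$ in a $\frac12$-net of the unit sphere of size at most $5^p$. Except with a further probability $e^{-u}$, this gives $\|\sum_t\omega_te_t\|\lesssim\gamma$. Together with (15), we obtain $|\sum_t\omega_t\langle e_t,y_t-\bar y\rangle|\lesssim\gamma^2$. Since $\rho\ge\gamma$, it follows that $\Delta\lesssim\gamma$. The total exceptional probability is at most $4e^{-\lambda}$. ∎

### B. Proof of Lemma 6

All laws and expectations below are conditional on $\mathcal O_k$. Let $g(\theta)=\mathbb E_\theta\bar a$, and fix $\theta\in\{\pm b\}^d$.

Under $P_{t\theta}$, for $0\le t\le1$, the inputs are independent and have densities in $[1/e,e]$ relative to $\pi_{t\theta}$. Their covariance matrices $\Sigma_i$ therefore lie between $e^{-1}(1-t^2b^2)I$ and $e(1-t^2b^2)I$. Differentiation gives
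$$\frac{\partial}{\partial t}g(t\theta)=\frac1n\sum_i\frac{\Sigma_i\theta}{1-t^2b^2}.$$
Hence $\langle g(\theta)-g(0),\theta\rangle\ge db^2/e$ and $\|g(\theta)-g(0)\|\le eb\sqrt d$.

Also $\mathbb E_\theta\|\bar a-g(\theta)\|^2\le d/n\le db^2/400$, so $Y_{k'}-g(\theta)$ has $L^2$ norm at most $b\sqrt d/10$. For $\tilde Y=Y_{k'}-g(0)$, we obtain
$$\mathbb E_\theta\langle\tilde Y,\theta\rangle\ge db^2/4,\qquad\mathbb E_\theta\|\tilde Y\|^2\le8db^2.\tag{16}$$

Let $\theta^l$ be $\theta$ with coordinate $l$ negated. Put $\mathcal I=\operatorname{avg}_\theta\sum_l\mathrm{KL}(P_\theta\|P_{\theta^l})$, where the divergences are between the conditional laws of $\mathcal O_{k'}$. The Cauchy–Schwarz inequality and the bound of squared Hellinger distance by KL divergence give, for any random variable $U$ and laws $P,P'$,
$$|\mathbb E_PU-\mathbb E_{P'}U|^2\le2(\mathbb E_PU^2+\mathbb E_{P'}U^2)\,\mathrm{KL}(P\|P').$$
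Using this, (16), and the symmetry $\theta\mapsto\theta^l$, we find
$$\frac{db^2}4\le\frac12\operatorname{avg}_\theta\sum_l\theta_l\big(\mathbb E_\theta\tilde Y_l-\mathbb E_{\theta^l}\tilde Y_l\big)\le\frac b2\sqrt{32\,db^2\,\mathcal I}.$$
Thus $\mathcal I\ge d/128$.

By Lemma 5, the likelihood ratio of $P_{\theta^l}$ to $P_\theta$ between times $k$ and $k'$ is $\prod_iL_{i,k'}/L_{i,k}$, where
$$L_{i,t}=\frac{(\varphi_{i,t},h_{\theta^l})}{(\varphi_{i,t},h_\theta)}=1-\frac{2\theta_l\,[u_{i,t}]_l}{1-b^2}\in\Big[\frac9{11},\frac{11}9\Big].$$
Each $L_{i,t}$ is a $P_\theta$-martingale. A second-order expansion of the logarithm therefore gives
$$\mathrm{KL}(P_\theta\|P_{\theta^l})\lesssim b^2\sum_i\mathbb E_\theta[u_{i,k'}-u_{i,k}]_l^2 .$$
Summing over $l$ and averaging over $\theta$ completes the proof. ∎

## REFERENCES

[1] X. Chen, L. Huang, L. He, S. Dey, and L. Shi, "A differential private method for distributed optimization in directed networks via state decomposition," arXiv:2107.04370, 2021.

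[2] E. W. Dijkstra, "Self-stabilizing systems in spite of distributed control," *Commun. ACM*, 1974.

[3] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, 2016.

[4] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization," *IEEE CDC*, 2021.

[5] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," *ICDCN*, 2015.

[6] T. Ding, S. Zhu, J. He, C. Chen, and X. Guan, "Differentially private distributed optimization via state and direction perturbation in multiagent systems," *IEEE Trans. Autom. Control*, 2022.

[7] M. Maithripala, C. Qiu, and Z. Lin, "Communication-efficient differentially private gradient tracking for distributed optimization via local updates," arXiv:2610.04854, 2026.

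[8] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," *IEEE Trans. Control Netw. Syst.*, 2018.

[9] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[10] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," *COLT*, 2019.

[11] M. Joseph, A. Roth, J. Ullman, and B. Waggoner, "Local differential privacy for evolving data," *NeurIPS*, 2018.

[12] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," *SODA*, 2019.

[13] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," *FOCS*, 2010.

[14] M. Bun, J. Nelson, and U. Stemmer, "Heavy hitters and the structure of local privacy," *PODS*, 2018.

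[15] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

[17] B. Awerbuch, B. Patt-Shamir, and G. Varghese, "Self-stabilization by local checking and correction," *FOCS*, 1991.

[18] J. Acharya, C. L. Canonne, C. Freitag, and H. Tyagi, "Test without trust: Optimal locally private distribution testing," *AISTATS*, 2019.

[19] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.
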